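# Mean value theorems and determination of set-valued maps by one composed contingent epiderivative at each point

Claude

*Autonomous unpublished manuscript*

**Abstract**

A second-order composed contingent epiderivative retains only the part of the first-order epiderivative that lies near one direction. We ask whether one such derivative at each point, with arbitrarily chosen directions, still controls the map. We answer this at all orders, for solid ordering cones and set-valued maps with a continuous scalarization. In finite dimensions we prove a mean value theorem that holds simultaneously for all proper composed epiderivatives, after an arbitrarily small change of the increment. This change cannot be avoided in the plane, and the theorem fails in $\ell_1$. In separable normed spaces we prove a Newton-Leibniz formula for every choice of proper composed epiderivatives whose slopes have an integrable majorant. In separable Banach spaces we show that one nondegenerate composed epiderivative at each frontier point determines the closed epigraph over a connected open set, up to a translation. Neither Lipschitz continuity nor directional differentiability of the map is assumed.

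**MSC:** 49J52; 49J53; 26A24; 90C46

**Keywords:** composed contingent epiderivatives; mean value theorems; lexicographic derivatives; set-valued vector equilibrium problems

## 1 Introduction

Taking the contingent cone of a contingent cone allows one to differentiate twice without leaving the class of cones. Li *et al.* [2] used this operation to define a generalized second-order epiderivative. Wang *et al.* [1] introduced the second-order composed contingent epiderivative $D''F_+(x_0,y_0,u,v)$, whose graph is
$$T\big(T(\operatorname{epi}F,(x_0,y_0)),(u,v)\big),$$
and applied it to set-valued vector equilibrium problems. Their sufficient conditions [1, Theorems 4.2 and 4.6] involve a single direction $(u,v)$. This is possible because a single composed epiderivative of a cone-convex map contains all increments of the map [1, Proposition 3.3]. Gfrerer [3] used longer compositions to obtain stationarity conditions, and Roshchina and Tunçel [4] used them to study convex cones.

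Composition discards information. For example, the composed epiderivative of a function on $\mathbb R$ in a positive direction ignores everything to the left of the base point. This raises the following question. *Suppose that at each point we know one composed epiderivative, in a direction that we cannot choose and that varies arbitrarily from point to point. Do these data still bound the increments of the map, and do they determine it?*

The closest earlier results are of two kinds. The first kind assumes regularity. Nesterov [5] proved a Newton-Leibniz formula for Lipschitz functions all of whose iterated directional derivatives exist. Baier *et al.* [6] proved a mean value theorem for directed subdifferentiable functions that are Lipschitz on the segment considered.

The second kind uses first-order derivatives in the direction of the increment. Clarke and Ledyaev [7] proved mean value inequalities of this type. The determination of a continuous function by a finite Dini derivative is classical [8], and Lassonde [9] studied related determination properties in Banach spaces. Borwein and O'Brien [10] characterized convexity through first-order tangent cones. We know of no corresponding results for composed epiderivatives of non-Lipschitz maps.

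We call a composed epiderivative *proper* if its value at $0$ is not the whole range space, and *nondegenerate* if some value is neither empty nor the whole space. For a solid ordering cone and maps with a continuous scalarization, we obtain three results.

1. In finite dimensions, the point in the first-order mean value inequality can be chosen so that every proper composed epiderivative there also satisfies the inequality, for a slightly changed increment (Theorem 4.1).
2. In separable normed spaces, any choice of proper composed epiderivatives along a Lipschitz, almost everywhere differentiable curve integrates to the increment, provided the slopes have an integrable majorant (Theorem 4.2). The chosen directions may all be transversal to the curve.
3. In separable Banach spaces, one nondegenerate composed epiderivative at each frontier point determines the closed epigraph over a connected open set, up to a translation (Theorem 4.3).

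Section 2 fixes the notation. Section 3 studies composed epiderivatives along curves. Section 4 contains the three theorems and examples showing the limits of their validity. Section 5 applies them to a converse of [1, Proposition 3.3] and to vector equilibrium problems.

## 2 Preliminaries and notations

Let $X$ and $Y\ne\{0\}$ be real normed spaces, and let $C\subset Y$ be a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}C$, and put $W=X\times Y$ and $\bar e=(0,e)$. There is $M>0$ such that
$$M\|y\|e+y\in C,\quad\forall y\in Y.\tag{1}$$

For $E\subset X$ and $F:E\to2^Y$, write
$$\operatorname{epi}F=\{(x,y):x\in E,\ y\in F(x)+C\},\qquad \bar F(x)=\operatorname{cl}(F(x)+C).$$
We assume throughout that $\emptyset\ne F(x)+C\ne Y$ for all $x\in E$.

**Definition 2.1** The contingent cone $T(K,z)$ of $K\subset W$ at $z\in W$ is the set of all $q$ for which there are $\tau_n\downarrow0$ and $q_n\to q$ with $z+\tau_nq_n\in K$.

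**Definition 2.2** (cf. [13]) The *scalarization* of $F$ is
$$\varphi_F(z)=\inf\{t\in\mathbb R:z+t\bar e\in\operatorname{epi}F\},\quad z\in E\times Y.$$
The map $F$ is *$e$-continuous* if $\varphi_F$ is continuous. The zeros of $\varphi_F$ are the *frontier points* of $F$. We put $\pi_F(z)=z+\varphi_F(z)\bar e$.

We omit the subscript $F$ when possible. By (1), $\varphi$ is finite and is Lipschitz in the variable $y$. Moreover,
$$\varphi(z+t\bar e)=\varphi(z)-t,\qquad\{\varphi<0\}\subset\operatorname{epi}F\subset\{\varphi\le0\}=\operatorname{graph}\bar F.\tag{2}$$
Thus $\pi(z)$ is a frontier point, and $\operatorname{epi}F$ and $\operatorname{graph}\bar F$ have the same contingent cones. The frontier points are the pairs $(x,y)$ with $y$ weakly minimal in $\bar F(x)$. It also follows from (1) that $F$ is $e$-continuous whenever $F+C$ is continuous in the Hausdorff distance.

**Lemma 2.1** (see [8, 14]) *Let a real function $g$ on an interval have a finite derivative at each point of a set $A$. Then $g(A)$ is Lebesgue null if and only if $g'=0$ almost everywhere on $A$.*

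The next lemma uses the last crossing of a level, as in Zygmund's monotonicity argument (see [8]).

**Lemma 2.2** *Let $g:[s_1,s_2]\to\mathbb R$ be continuous with $g(s_1)<g(s_2)$. Then*
$$s(t)=\max\{s\in[s_1,s_2]:g(s)=t\},\quad g(s_1)<t<g(s_2),$$
*is strictly increasing. Let $\Phi$ be absolutely continuous on $[s_1,s_2]$, and let $N$ be a null set. For almost every $t$, either*
$$s'(t)=0=(\Phi\circ s)'(t),\qquad\text{or}\qquad 0<s'(t)<\infty\ \text{ and }\ s(t)\notin N.$$

*Proof* Strict monotonicity follows from the intermediate value theorem. The functions $s$ and $\Phi\circ s$ have bounded variation, so we may consider only points where both are differentiable. By Lemma 2.1, $s'=0$ almost everywhere on $s^{-1}(N)$. By the same lemma, the image of $\{s'=0\}$ under $s$ is null. Its image under $\Phi\circ s$ is then null as well. Hence $(\Phi\circ s)'=0$ almost everywhere on $\{s'=0\}$. □

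## 3 Composed contingent epiderivatives along curves

**Definition 3.1** Let $z$ be a frontier point of $F$. Put $Q_1=T(\operatorname{epi}F,z)$ and, recursively,
$$Q_{j+1}=T(Q_j,q_j),\quad\text{where }q_j\in Q_j.$$
The map $\Delta:X\to2^Y$ with graph $Q_k$ is a *composed epiderivative of order $k$* of $F$ at $z$.

For $k=1$ we denote it by $DF_+(z)$. For $k=2$ it is the epiderivative of [1, Definition 3.2], applied to $\bar F$.

**Definition 3.2** A composed epiderivative $\Delta$ is *proper* if $\Delta(0)\neq Y$. It is *nondegenerate* if $\emptyset\ne\Delta(u)\ne Y$ for some $u\in X$. Its *slope* is
$$\sigma_\Delta(d)=\inf\{t\in\mathbb R:d+t\bar e\in\operatorname{graph}\Delta\}\in[-\infty,+\infty],\quad d\in W.$$

Every proper epiderivative is nondegenerate. The slope is positively homogeneous, and $\sigma_\Delta(d+t\bar e)=\sigma_\Delta(d)-t$.

**Remark 3.1** For a real function $f$ we take $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. Then $\varphi(x,y)=f(x)-y$, and the frontier points are the points $(x,f(x))$. The cone $Q_1$ is the epigraph of
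$$df(x;u)=\liminf_{\tau\downarrow0,\ u'\to u}\frac{f(x+\tau u')-f(x)}{\tau}.$$
If $v=df(x;u)$ is finite, then $T(Q_1,(u,v))$ is the epigraph of the lower derivative of $df(x;\cdot)$ at $u$. This composed epiderivative is proper if $df(x;\cdot)$ is Lipschitz near $u$, whatever happens in other directions. In the scalar case we identify $\Delta$ with the function $\sigma_\Delta(\cdot,0)$.

The following elementary properties extend [1, Proposition 3.1] and [3, Lemma 5].

**Proposition 3.1** *With the notation of Definition 3.1, the following hold.*

(i) *$Q_k$ is a closed cone containing $0$, and $\Delta(u)+C=\Delta(u)$ for all $u$.*

(ii) *If $Q_j+\mathbb Rq=Q_j$, then $Q_{j+1}+\mathbb Rq=Q_{j+1}$. Also $Q_{j+1}+\mathbb Rq_j=Q_{j+1}$.*

(iii) *$\Delta$ is proper if and only if $-\bar e\notin Q_k$. In this case $\sigma_\Delta(0)=0$, and*
$$Q_k+\mathbb R(d+\alpha\bar e)=Q_k\quad\Longrightarrow\quad\sigma_\Delta(d)=\alpha.$$

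*Proof* If $P$ is a cone and $K+P\subset K$, then $T(K,z)+P\subset T(K,z)$. This gives the invariance in (i) and the first part of (ii). If $q_j+\tau_nw_n\in Q_j$ and $\lambda\in\mathbb R$, then, for large $n$,
$$q_j+\tau_n(w_n+\lambda q_j+\lambda\tau_nw_n)=(1+\lambda\tau_n)(q_j+\tau_nw_n)\in Q_j.$$
This gives the second part of (ii).

If $-e\in\Delta(0)$, then $\Delta(0)\supset C-\mathbb R_+e=Y$. The converse is obvious. Hence, for proper $\Delta$, we have $t\bar e\in Q_k$ exactly when $t\ge0$. Under the invariance in (iii), $d+t\bar e\in Q_k$ is equivalent to $(t-\alpha)\bar e\in Q_k$, and so to $t\ge\alpha$. □

The next proof is the classical density argument for contingents [8, Chapter IX]. Related arguments for Lipschitz functions appear in [11, 12].

**Proposition 3.2** *Let $W$ be separable, let $K\subset W$, and let $\eta$ be any map from an interval into $W$. Outside a null set of parameters $t$, the existence of $\eta'(t)$ implies*
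$$T(K,\eta(t))+\mathbb R\eta'(t)=T(K,\eta(t)).\tag{3}$$

*Proof* Fix a countable base of open balls in $W$. We have $q\notin T(K,z)$ if and only if there are a ball $V\ni q$ from this base and $j\in\mathbb N$ such that
$$(z+\tau V)\cap K=\emptyset,\quad 0<\tau<1/j.\tag{4}$$
Let $A_{V,j}$ be the set of $t$ for which $z=\eta(t)$ satisfies (4). By the Lebesgue density theorem, applied to its closure, almost every $t\in A_{V,j}$ satisfies
$$\operatorname{dist}(t+h,A_{V,j})=o(|h|)\quad\text{as }h\to0.$$
Discard the exceptional parameters for all $V$ and $j$.

Let $t$ be a remaining parameter at which $\eta'(t)$ exists. Let $q\notin T(K,\eta(t))$, and choose $V\ni q$ and $j$ with $t\in A_{V,j}$. Suppose that $q+\lambda\eta'(t)\in T(K,\eta(t))$ for some $\lambda\in\mathbb R$. Then $\eta(t)+\tau_nq_n\in K$ for some $\tau_n\downarrow0$ and $q_n\to q+\lambda\eta'(t)$. Choose $t_n\in A_{V,j}$ with $t_n=t+\lambda\tau_n+o(\tau_n)$. For large $n$,
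$$\eta(t)+\tau_nq_n=\eta(t_n)+\tau_n(q+o(1))\in\eta(t_n)+\tau_nV,$$
contrary to (4). So the complement of $T(K,\eta(t))$ is invariant under $\mathbb R\eta'(t)$, and (3) follows. □

By Proposition 3.1(ii), the invariance (3) survives every composition. The difficulty is to find suitable curves of frontier points, since $\varphi$ may be nowhere differentiable. The next result supplies the curves for the determination theorem. It uses cone-monotone functions (cf. [15]) and exceptional sets of Aronszajn type [16].

**Proposition 3.3** *Let $W$ be a separable Banach space, and suppose that $T(\operatorname{epi}F,z)\ne W$ at every frontier point $z$. Let $w\in W$. For a dense set of $p\in W$ there are functions $h_i:[0,1]\to\mathbb R$, $i\in\mathbb N$, of bounded variation such that*
$$\varphi(p+sw)\in\{h_i(s):i\in\mathbb N\}\quad\text{whenever }s\in[0,1]\text{ and }p+sw\in E\times Y.$$

*Proof* For each $z\in E\times Y$, condition (4) holds at $\pi(z)$ for $K=\operatorname{epi}F$, some $j$, and some basic ball $V$ with $\operatorname{dist}(0,V)>0$. By (2), it follows that $\varphi(z')\ge\varphi(z)$ whenever $z'\in E\times Y$ and $z'-z\in\tau V$ with $0<\tau<1/j$.

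Group the points $z$ according to $(V,j)$. Divide each group into countably many sets of diameter less than $\operatorname{dist}(0,V)/j$ on which $\varphi$ is bounded. We obtain sets $S_i$ covering $E\times Y$, open convex cones $\Gamma_i$ of the form $\bigcup_{\tau>0}\tau V$, and numbers $m_i$, such that $|\varphi|\le m_i$ on $S_i$ and
$$z,z'\in S_i,\quad z'-z\in\Gamma_i\quad\Longrightarrow\quad\varphi(z')\ge\varphi(z).$$

Define, for $z\in W$,
$$g_i(z)=\sup\big(\{-m_i\}\cup\{\varphi(z'):z'\in S_i,\ z-z'\in\Gamma_i\}\big).$$
This function is lower semicontinuous, and $|g_i|\le m_i$. Let $\tilde g_i$ equal $\varphi$ on $S_i$ and $g_i$ elsewhere. Then
$$g_i(z)\le\tilde g_i(z)\le g_i(z+q),\quad\forall z\in W,\ q\in\Gamma_i.\tag{5}$$
Choose $q_i$ with $q_i+[-1,1]w\subset\Gamma_i$, and put
$$v_{i,n}(p)=\sum_{k=0}^{n-1}\Big[g_i\Big(p+\frac{kw+q_i}{n}\Big)-g_i\Big(p+\frac{kw-q_i}{n}\Big)\Big].$$
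By (5), the $k$th term bounds the oscillation of $h_i(s):=\tilde g_i(p+sw)$ on $[k/n,(k+1)/n]$. For a fixed partition of $[0,1]$ and large $n$, each of these intervals contains at most one partition point. Hence the variation of $h_i$ is at most $2\liminf_nv_{i,n}(p)$.

The function $g_i$ is nondecreasing along $q_i$. Therefore
$$\int_{\mathbb R}v_{i,n}(p+\tau q_i)\,d\tau\le n\cdot\frac2n\cdot2m_i=4m_i.$$
By Fatou's lemma, the Borel set $N_i=\{\liminf_nv_{i,n}=\infty\}$ meets every line parallel to $q_i$ in a null set.

Finally, let $p_0\in W$ and $\varepsilon>0$, and let $\xi_i$ be independent and uniformly distributed on $[0,1]$. The series
$$p=p_0+\varepsilon\sum_{i\ge1}2^{-i}\xi_i\frac{q_i}{\|q_i\|}$$
converges, and $\|p-p_0\|\le\varepsilon$. By Fubini's theorem, $p$ almost surely belongs to no $N_i$. □

## 4 Mean value theorems and determination

Our first theorem makes no assumption on the derivatives of $F$. Assertion (i) alone is the familiar first-order mean value inequality (cf. [7]). It is usually proved by selecting one extremal point. We construct a monotone curve of extremal points, one for each level in an interval.

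**Theorem 4.1** *Let $X$ and $Y$ be finite dimensional, $E$ be open, and $F$ be $e$-continuous. Let $[p,p']\subset E\times Y$, $r<\varphi(p')-\varphi(p)$, and $\varepsilon>0$. Then there are $z\in E\times Y$, $d\in W$ and $\lambda>r$ with*
$$\operatorname{dist}(z,[p,p'])\le\varepsilon,\qquad\|d-(p'-p)\|\le\varepsilon,$$
*such that*

(i) *$\sigma_{DF_+(\pi(z))}(p'-p)\ge r$;*

(ii) *every proper composed epiderivative $\Delta$ of $F$ at $\pi(z)$, of any order and in any directions, satisfies $\sigma_\Delta(d)=-\sigma_\Delta(-d)=\lambda$.*

*Proof* We may assume that $r=0$. Indeed, apply that case to $p$ and $p'+r\bar e$. Then subtract $r\bar e$ from $d$, add $r$ to $\lambda$, and move $z$ along $\bar e$ to within $\varepsilon$ of $[p,p']$. The last operation does not change $\pi(z)$.

Put $w=p'-p\ne0$ and choose a linear functional $\ell$ with $\ell(w)=1$. Define
$$B=\{d:\ell(d)=1,\ \|d-w\|\le\varepsilon\},\qquad\Gamma=\mathbb R_+B,\qquad P=p+[0,1]B.$$
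Then $\Gamma$ is a closed convex cone, $w\in\operatorname{int}\Gamma$, and
$$\|q\|\le(\|w\|+\varepsilon)\ell(q),\quad\forall q\in\Gamma.\tag{6}$$
The set $P=\{z\in p+\Gamma:\ell(z-p)\le1\}$ is compact and lies within $\varepsilon$ of $[p,p']$. After decreasing $\varepsilon$, we have $P\subset E\times Y$, and we can choose $\beta$ with
$$\alpha:=\varphi(p)<\beta<\min_{p+B}\varphi.$$

*Step 1: finite chains.* Fix $n$ and put $t_i=\alpha+i(\beta-\alpha)/n$. Let $z_0=p$. For $i=1,\dots,n$, let $z_i$ maximize $\ell$ on the compact set
$$\{z\in P\cap(z_{i-1}+\Gamma):\varphi(z)\le t_i\},$$
which contains $z_{i-1}$. By maximality and (6), $\varphi>t_i$ at every point of $P\cap(z_i+\Gamma)$ other than $z_i$. Since $z_i\notin p+B$, such points accumulate at $z_i$. Hence
$$\varphi(z_i)=t_i,\qquad\varphi\ge t_i\ \text{ on }P\cap(z_i+\Gamma).\tag{7}$$
Define $z^n(t)=z_i$ for $t\in(t_{i-1},t_i]$.

*Step 2: the limit curve.* By (6), the variation of each $z^n$ is at most $\|w\|+\varepsilon$. By Helly's selection theorem, a subsequence converges pointwise to a map $z:(\alpha,\beta]\to P$ of bounded variation. It satisfies
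$$\varphi(z(t))=t,\qquad z(t')-z(t)\in\Gamma\quad\text{for }t<t'.$$
In particular $\ell(z(t)-p)<1$. Let $q\in\Gamma$ with $\ell(q)<1-\ell(z(t)-p)$. Along the subsequence, $z^n(t)+q\in P$ for large $n$. Passing to the limit in (7) gives
$$\varphi(z(t)+q)\ge t.\tag{8}$$

*Step 3: assertion (i) holds at every $z(t)$.* Otherwise $w-\delta\bar e\in T(\operatorname{epi}F,\pi(z(t)))$ for some $\delta>0$. By (2), there are $\tau_k\downarrow0$ and $w_k\to w$ with
$$\varphi(z(t)+\tau_kw_k)\le t-\tau_k\delta.$$
Since $w_k\in\Gamma$ for large $k$, this contradicts (8).

*Step 4: assertion (ii) holds at almost every $z(t)$.* The curve $\pi(z(t))=z(t)+t\bar e$ is differentiable almost everywhere. By Propositions 3.2 and 3.1(ii), we can fix $t$ such that $z'(t)\in\Gamma$ exists and the graph of every composed epiderivative at $\pi(z(t))$ is invariant under $\mathbb R(z'(t)+\bar e)$.

If $z'(t)=0$, none of these epiderivatives is proper, and we take $d=w$ and $\lambda=1$. Otherwise put
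$$\lambda=\frac1{\ell(z'(t))}>0,\qquad d=\lambda z'(t)\in B.$$
Then (ii) follows from Proposition 3.1(iii). □

**Remark 4.1** There may be no proper composed epiderivative at the point obtained. The theorem says that any choice of a first-order or a proper composed epiderivative at each frontier point must detect the increment.

The next example shows that we cannot take $d=p'-p$, even for $X=\mathbb R^2$, and that Theorem 4.1 fails for $X=\ell_1$.

**Example 4.1** Let $X=\mathbb R\times H$ with the norm $|s|+\|y\|$, where $H=\mathbb R$ or $H=\ell_1$. Put $b=(1,0)$. Let $U=\mathbb R_+b$ in the first case and $U=X$ in the second. We construct a continuous $f:X\to\mathbb R$ with $0\le f(s,y)-s\le1$ such that, at every $x$,
$$df(x;b)\le0,\quad\text{or}\quad df(x;\cdot)\text{ is Lipschitz and }df(x;-u)\ge0\text{ for all }u\in U.\tag{9}$$

*Step 1: auxiliary sets.* Let $O\subset X$ be open, $\omega:O\to(0,\infty)$ be continuous, and $0<\theta\le1/5$. We claim that there is a relatively closed set $Z\subset O$ with the following properties:

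- (a) $\operatorname{dist}(x,Z)\le\omega(x)$ for $x\in O$.
- (b) If $z\in Z$ and $0<2\tau<\operatorname{dist}(z,X\setminus O)$, then $\|z'-z-\tau b\|\le\theta\tau$ for some $z'\in Z$.
- (c) $\liminf_{\tau\downarrow0}\tau^{-1}\operatorname{dist}(z-\tau u,Z)\ge\theta\|u\|$ for $z\in Z$ and $u\in U$.

Let $H=\mathbb R$. In the coordinates $(\theta s+y,\theta s-y)$, write $O$ as a locally finite union of closed dyadic squares with disjoint interiors. Subdivide them until the diameter of each, in the norm of $X$, is at most the minimum of $\omega$ on it. Let $Z$ be the union of their boundaries. Then (a) holds. Near $z\in Z$, the set $Z$ lies in the two lines through $z$ with slopes $\pm\theta$, which gives (c).

Each $z\in Z$ lies on the boundary of a square containing $z+\tau b$ for all small $\tau>0$. An edge of this square continues from $z$ with increasing $s$. Follow it to its end and repeat. Since only finitely many edges meet a compact subset of $O$, this proves (b).

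Let $H=\ell_1$. Take a countable locally finite cover of $O$ by nonempty open sets $V_i\subset O$ with $\operatorname{diam}V_i\le\inf_{V_i}\omega$. Choose finitely supported $a_i\in V_i$. Choose disjoint infinite sets $I_i\subset\mathbb N$ such that the $H$-component of $a_i$ vanishes on $I_i$. Define the closed subgroups
$$\Lambda_i=\Big\{\Big(\theta^{-1}\sum_ky_k,\ y\Big):y\in\ell_1,\ \operatorname{supp}y\subset I_i,\ y_k\in2^{-k}\mathbb Z\Big\},$$
and put $Z=O\cap\bigcup_i(a_i+\Lambda_i)$. Property (a) is clear. Property (b) holds because $\theta\tau$ is the sum of a series of nonnegative integer multiples of the numbers $2^{-k}$, $k\in I_i$.

Suppose that $a_{i_n}+\lambda_n\to x$, with distinct $i_n$ and $\lambda_n\in\Lambda_{i_n}$. Considering the coordinates in $I_{i_n}$, we get $\lambda_n\to0$. Then $a_{i_n}\to x$, so $x\notin O$. Thus the cosets form a locally finite family in $O$, and $Z$ is relatively closed.

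To prove (c), let $z,z_n\in Z$ and $\tau_n\downarrow0$, with $(s^n,y^n):=(z-z_n)/\tau_n$ bounded. For large $n$, the points $z$ and $z_n$ lie in a common coset. Hence $\|y^n\|\ge\theta|s^n|$, and each coordinate of $y^n$ is eventually zero. For $u=(s,y)$ it follows that
$$\|(s^n,y^n)-u\|=|s^n-s|+\|y^n\|+\|y\|+o(1)\ge\theta\|u\|+o(1).$$

*Step 2: the function.* Put $Z_0=\emptyset$, $f_0(s,y)=s$ and $\theta_j=1/(5j)$. Write $\rho_j=\operatorname{dist}(\cdot,Z_j)$, with $\rho_0=\infty$. Given a closed set $Z_{j-1}$ and a function $f_{j-1}$ with Lipschitz constant $L_j\ge1$, put $A_j=L_j/\theta_j$. Apply Step 1 with
$$O=X\setminus Z_{j-1},\qquad\theta=\theta_j,\qquad\omega=2^{-j}A_j^{-1}\min\{1,\rho_{j-1}^2\}.$$
Set $Z_j=Z_{j-1}\cup Z$ and $f_j=f_{j-1}+A_j\rho_j$. Then
$$0\le A_j\rho_j\le2^{-j}\min\{1,\rho_{j-1}^2\}.\tag{10}$$
So $f_j$ increases uniformly to a continuous function $f$ with $0\le f-f_0\le1$. Also $f=f_{j-1}$ on $Z_j$.

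Let $x\in Z_j\setminus Z_{j-1}$. By (10), $0\le f-f_j\le\rho_j^2$. Hence $df(x;\cdot)=df_j(x;\cdot)$ is Lipschitz. By (c),
$$df(x;-u)\ge(A_j\theta_j-L_j)\|u\|=0,\quad\forall u\in U.$$

Now let $x$ belong to no $Z_j$. For $j\ge2$, choose $z\in Z_j$ with $\|z-x\|\le2\rho_j(x)$, and put $\tau_j=\rho_j(x)/(2\theta_j)>0$. By (10), $\tau_j\to0$, $\rho_j\le\rho_{j-1}/10$, and
$$2\tau_j\le\rho_{j-1}(x)/2<\rho_{j-1}(z).$$
Property (b) gives $z'\in Z_j$ with $\|z'-x-\tau_jb\|\le5\theta_j\tau_j=\tau_j/j$. Therefore
$$f(z')=f_{j-1}(z')\le f_{j-1}(x)+2L_j\tau_j=f_j(x)\le f(x).$$
Thus $df(x;b)\le0$, and (9) is proved.

*Step 3: comparison with Theorem 4.1.* Take $p=(0,0)$, $p'=(2b,0)$ and $r=1/2<f(2b)-f(0)$. Wherever assertion (i) holds, the second alternative in (9) holds. Let $d=(u,v)$ with $u\in U$ and $|v|\le1/2$. The second-order composed epiderivative $\Delta$ in the direction $(-u,df(x;-u))$ is proper. By Proposition 3.1,
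$$\sigma_\Delta(d)=-df(x;-u)-v\le r.$$
So assertion (ii) fails for $d=p'-p$ when $H=\mathbb R$, and for every $d$ near $p'-p$ when $H=\ell_1$.

If proper epiderivatives are available along a whole curve, we obtain an exact formula, also in infinite dimensions. No measurability of the chosen directions is required.

**Theorem 4.2** *Let $X$ and $Y$ be separable normed spaces. Let $\gamma:[0,1]\to E\times Y$ be Lipschitz and differentiable almost everywhere, and suppose that $h=\varphi\circ\gamma$ is continuous. For each $s$ outside a countable set, let $\Delta_s$ be a proper composed epiderivative of $F$ at $\pi(\gamma(s))$. Suppose that*
$$a(s):=\sigma_{\Delta_s}(\gamma'(s))$$
*is bounded above almost everywhere by an integrable function. Then $h$ is absolutely continuous, $h'=a$ almost everywhere, and*
$$\varphi(\gamma(1))-\varphi(\gamma(0))=\int_0^1\sigma_{\Delta_s}(\gamma'(s))\,ds.\tag{11}$$

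*Proof* Let $m$ be integrable, $\Phi(s)=\int_0^sm$, and $\kappa\in\{1,-1\}$. We claim that
$$\kappa a\le\kappa m\ \text{ almost everywhere}\quad\Longrightarrow\quad\kappa(h-\Phi)\text{ is nonincreasing}.\tag{12}$$

Suppose not. Apply Lemma 2.2 to $g=\kappa(h-\Phi)$ on an interval where its increment is positive. Take for $N$ a null set outside which $a$ is defined, $\Phi'=m$ and $\kappa a\le\kappa m$. Consider
$$\eta(t)=\pi(\gamma(s(t)))=\gamma(s(t))+\big(\kappa t+\Phi(s(t))\big)\bar e.$$
Since $s(\cdot)$ is injective, $\Delta_{s(t)}$ is defined for all but countably many $t$. Fix such a $t$ for which the conclusions of Lemma 2.2 and Proposition 3.2 hold.

Case 1: $s'(t)=0=(\Phi\circ s)'(t)$. Since $\gamma$ is Lipschitz, $\eta'(t)=\kappa\bar e$. The graph of $\Delta_{s(t)}$ therefore contains $\mathbb R\bar e$, contrary to properness.

Case 2: $s'(t)>0$ and $s(t)\notin N$. Then
$$\frac{\eta'(t)}{s'(t)}=\gamma'(s(t))+\Big(m(s(t))+\frac{\kappa}{s'(t)}\Big)\bar e.$$
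Proposition 3.1 gives $a(s(t))=m(s(t))+\kappa/s'(t)$. This contradicts $\kappa a\le\kappa m$ at $s(t)$, and (12) is proved.

Apply (12) with $\kappa=1$ and the given majorant. It shows that $h$ has bounded variation, so $h'$ exists almost everywhere and is integrable. Propositions 3.2 and 3.1, applied to the curve $\gamma+h\bar e$, give $a=h'$ almost everywhere. Finally, (12) with $m=h'$ and both signs shows that $h(s)-\int_0^sh'$ is constant. □

In particular, Nesterov's formula [5] holds for all locally Lipschitz real functions once directional derivatives are replaced by lower derivatives.

**Corollary 4.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. At each $x$ choose any basis $u_1,\dots,u_n$, and put $f_x^0=df(x;\cdot)$ and $f_x^j=df_x^{j-1}(u_j;\cdot)$. Then $f_x^n$ is linear, and every Lipschitz curve $\gamma:[0,1]\to\mathbb R^n$ satisfies*
$$f(\gamma(1))-f(\gamma(0))=\int_0^1f^n_{\gamma(s)}(\gamma'(s))\,ds.$$

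*Proof* Each $f_x^j$ vanishes at $0$ and inherits a local Lipschitz constant of $f$. It is therefore a proper composed epiderivative. By Proposition 3.1(ii), the epigraph of $f_x^n$ is invariant under the lines $\mathbb R(u_j,f_x^{j-1}(u_j))$, $j=1,\dots,n$. Hence $f_x^n$ is linear. Apply Theorem 4.2 to the curve $(\gamma,0)$. □

The determination theorem needs no integrability. The two maps may be differentiated in different directions and to different orders.

**Theorem 4.3** *Let $X$ and $Y$ be separable Banach spaces, $E$ be open and connected, and $F_1,F_2:E\to2^Y$ be $e$-continuous. Suppose that for every $z\in E\times Y$ there are composed epiderivatives $\Delta_i$ of $F_i$ at $\pi_{F_i}(z)$, $i=1,2$, satisfying one of the following conditions:*

(i) *$\Delta_1=\Delta_2$, and this map is nondegenerate;*

(ii) *$\operatorname{graph}\Delta_2\subset\operatorname{graph}\Delta_1$, and $\Delta_1$ is proper.*

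*Then there is $c\in\mathbb R$ such that $\bar F_1(x)=\bar F_2(x)+ce$ for all $x\in E$.*

*Proof* By (2), it suffices to show that $\chi=\varphi_{F_1}-\varphi_{F_2}$ is constant. Suppose that it is not. Since $E\times Y$ is open and connected, it contains a segment $[p,p+w]$ with $\chi(p)<\chi(p+w)$.

Under either hypothesis, $\operatorname{graph}\Delta_1\ne W$. Hence the contingent cone of $\operatorname{epi}F_1$ differs from $W$ at every frontier point. After moving $p$ slightly, we may assume that Proposition 3.3 supplies functions $h_j$ for $F_1$ on this segment.

Let $s(t)$ be the increasing function of Lemma 2.2 for $g(s)=\chi(p+sw)$. Put
$$z(t)=p+s(t)w,\qquad\eta_j(t)=z(t)+h_j(s(t))\bar e,\qquad\zeta_j(t)=\eta_j(t)-t\bar e.$$
The real functions $s$ and $h_j\circ s$ have bounded variation, so these curves are differentiable almost everywhere. Fix $t$ at which they are all differentiable and at which (3) holds for all pairs $(\operatorname{epi}F_1,\eta_j)$ and $(\operatorname{epi}F_2,\zeta_j)$.

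Choose $j$ with $h_j(s(t))=\varphi_{F_1}(z(t))$. Since $\chi(z(t))=t$, we have
$$\eta_j(t)=\pi_{F_1}(z(t)),\qquad\zeta_j(t)=\pi_{F_2}(z(t)).$$
Let $\Delta_1,\Delta_2$ be the epiderivatives given for $z(t)$, and put $q=\eta_j'(t)$. By Proposition 3.1(ii), their graphs are invariant under $\mathbb Rq$ and $\mathbb R(q-\bar e)$, respectively.

Under (i), the common graph is invariant under $\mathbb R\bar e$. Since $C+\mathbb Re=Y$, every nonempty value is $Y$, contrary to nondegeneracy.

Under (ii), $q-\bar e\in\operatorname{graph}\Delta_1$. Subtracting $q$ gives $-\bar e\in\operatorname{graph}\Delta_1$, contrary to properness. □

**Remark 4.2** For real functions, Theorem 4.3(i) reads as follows. Two continuous functions on a connected open subset of a separable Banach space differ by a constant if, at every point, they share a composed epiderivative that takes at least one finite value.

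**Example 4.2** The following examples explain the hypotheses.

(i) *Lower semicontinuity is not enough.* Let $f(x)=0$ for $x\le0$ and $f(x)=1$ for $x>0$. At every point, the second-order composed epiderivative in the direction $(-1,0)$ is the zero function. The conclusions of all three theorems fail.

(ii) *Properness cannot be omitted from Theorems 4.1 and 4.2.* For $f(x)=x$, the direction $(0,1)$ gives a composed epiderivative with slope $-\infty$ everywhere.

(iii) *Nondegeneracy cannot be omitted from Theorem 4.3* (cf. [17]). Let $P$ be the ternary Cantor set and let $g(x)=\int_0^x\operatorname{dist}(s,P)^{-1/4}ds$ on $(0,1)$. The integral is finite, and $g'=+\infty$ on $P\cap(0,1)$. Adding the Cantor function to $g$ changes no contingent cone of the epigraph at the frontier points.

(iv) *Separability cannot be omitted from Theorem 4.2.* On $\mathbb R\times\ell_2(\mathbb R)$ consider the Lipschitz function
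$$f(s,y)=\sup_{\tau\in\mathbb R}\min\{\tau,s+y_\tau\}.$$
Then $f(s,0)=s$. Let $\delta_s$ be the unit vector with index $s$. For $t>0$ and $u$ near $(-1,2\delta_s)$, we have $f((s,0)+tu)=s$. So the zero function is a second-order composed epiderivative at every $(s,0)$, and (11) fails.

(v) *Points of $\operatorname{graph}F$ alone do not suffice for vector maps.* Let $C=\mathbb R^2_+$ and $F(x)=\{(f(x),0)\}$, with $f$ smooth. At each point of the graph, the direction $(0,(1,0))$ gives $\Delta\equiv\mathbb R\times\mathbb R_+$, independently of $f$.

## 5 Convexity and optimality conditions of weakly efficient solutions

A *selection* assigns to each frontier point $z$ of $F$ a composed epiderivative $\Delta_z$ at $z$. We call it *admissible* in either of the following situations:

- (A1) $X$ and $Y$ are separable, and every $\Delta_z$ is proper.
- (A2) $X$ and $Y$ are finite dimensional, and every $\Delta_z$ is proper or of order one.

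**Lemma 5.1** *Let $E$ be open, $F$ be $e$-continuous, and $(\Delta_z)$ be admissible. Let $[p,p']\subset E\times Y$. If $\sigma_{\Delta_{\pi(z)}}(d)\le r$ for all $z$ near $[p,p']$ and all $d$ near $p'-p$, then $\varphi(p')-\varphi(p)\le r$.*

*Proof* Under (A1), apply Theorem 4.2 to the segment. Under (A2), if the conclusion failed, Theorem 4.1 with a number strictly between $r$ and $\varphi(p')-\varphi(p)$ would give a contradiction. □

By Proposition 3.1(ii), the inclusion in [1, Proposition 3.3] can be written as $F(x)-y_0+v\subset\Delta(x-x_0)$. Multiplying $(u,v)$ by a positive number does not change $\Delta$. Letting this number tend to zero gives $F(x)-y_0\subset\Delta(x-x_0)$. In this form the inclusion has a converse, and one direction at each point is enough.

**Theorem 5.1** *Let $X$ and $Y$ be separable, $E$ be open and convex, and $F$ be $e$-continuous.*

(i) *The graph of $\bar F$ is convex if and only if some admissible selection satisfies*
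$$F(x')-y\subset\Delta_{(x,y)}(x'-x)\tag{13}$$
*for all frontier points $(x,y)$ and all $x'\in E$.*

(ii) *Let $L\ge0$. Then $\bar F(x)+L\|x'-x\|e\subset\bar F(x')$ for all $x,x'\in E$ if and only if some admissible selection satisfies $L\|u\|e\in\Delta_z(u)$ for all frontier points $z$ and all $u\in X$.*

*Proof* For necessity, take $\Delta_z=DF_+(z)$. The required inclusions follow from the definition of the contingent cone of $\operatorname{graph}\bar F$. In both cases $\varphi$ is locally Lipschitz; in case (i) this is because it is convex and continuous. At a frontier point $z$ we therefore have $\varphi(z+\tau_nq_n)=\tau_n+o(\tau_n)$ whenever $\tau_n\downarrow0$ and $q_n\to-\bar e$. Hence $DF_+(z)$ is proper.

For sufficiency in (i), note that (13), (2) and Proposition 3.1(i) give
$$\sigma_{\Delta_{\pi(z)}}(z'-z)\le\varphi(z')-\varphi(z),\quad\forall z,z'\in E\times Y.\tag{14}$$
Suppose that $\{\varphi\le0\}$ is not convex. Then there is a segment $p_s=p_0+sw$, $0\le s\le1$, on which $\varphi$ takes a positive value, although $\varphi(p_0)\le0$ and $\varphi(p_1)\le0$. Choose $0<s_1<s_2<1$ and $c>0$ such that
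$$\varphi(p_{s_1})<\varphi(p_{s_2}),\qquad\varphi(p_s)>c\quad\text{for }s_1\le s\le s_2.$$
Let $s\in[s_1,s_2]$, $\|z-p_s\|<\delta$ and $\|d-w\|<\delta$. Then $z+(1-s)d$ lies within $2\delta$ of $p_1$. For small $\delta$, independent of $s$, we obtain
$$\varphi(z+(1-s)d)<c<\varphi(z).$$
By (14), $\sigma_{\Delta_{\pi(z)}}(d)<0$. Lemma 5.1 now gives $\varphi(p_{s_2})\le\varphi(p_{s_1})$, a contradiction.

For sufficiency in (ii), (1) gives $\sigma_{\Delta_z}(u,v)\le L\|u\|+M\|v\|$. Apply Lemma 5.1 to $p=(x,y)$, $p'=(x',y)$ and any $r>L\|x'-x\|$. We get $\varphi(x',y)\le\varphi(x,y)+L\|x'-x\|$, and the inclusion follows from (2). □

Finally, let $F:E\times E\to2^Y$ be a bifunction with $0\in F(x,x)$, and write $F_{x_0}=F(x_0,\cdot)$. Let $S\subset E$ be the feasible set of either equilibrium problem in [1]. A point $x_0\in S$ is a weakly efficient solution if $F(x_0,S)\cap(-\operatorname{int}C)=\emptyset$.

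The following sufficient condition is of Minty type; see [18] for first-order scalar conditions of this kind. Unlike [1, Theorem 4.2], it needs no convexity of $F_{x_0}$, but it uses derivatives at points other than $x_0$.

**Theorem 5.2** *Let $X$ and $Y$ be separable, and let $S$ be star-shaped at $x_0\in S$. Suppose that $F_{x_0}$ is $e$-continuous and that $F(x_0,x_0)\cap(-\operatorname{int}C)=\emptyset$. Suppose that, for each $x\in S\setminus\{x_0\}$, some proper composed epiderivative $\Delta_x$ of $F_{x_0}$ at $\pi_{F_{x_0}}(x,0)$ satisfies*
$$0\in\Delta_x(x_0-x).$$
*Then $x_0$ is a weakly efficient solution.*

*Proof* Put $g(x)=\varphi_{F_{x_0}}(x,0)$. Then $g(x)<0$ if and only if $F(x_0,x)$ meets $-\operatorname{int}C$. In particular $g(x_0)\ge0$. For $x\in S\setminus\{x_0\}$, apply Theorem 4.2 to $\gamma(s)=(x+s(x_0-x),0)$. By positive homogeneity, $a(s)\le0$ for $s<1$. Hence $g(x)\ge g(x_0)\ge0$. □

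## 6 Conclusions

A composed contingent epiderivative can lose most of the first-order information at a single point. For $e$-continuous maps in separable Banach spaces, one nondegenerate composed epiderivative at each frontier point nevertheless determines $\bar F$ on a connected open set, up to a translation. Proper composed epiderivatives also detect convexity and Lipschitz continuity, and they integrate to the increments when their slopes have an integrable majorant. In finite dimensions a mean value theorem holds with no assumption on the derivatives. That theorem fails in $\ell_1$, and we do not know whether it holds in separable Hilbert spaces.
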